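# A Two-Point Proof of the Structure Theorem for Binary Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

We give a short proof that differentiable proper scoring rules for binary responses are characterized by weight functions. Written out for two probabilities at a time, the definition of propriety is a double inequality familiar from auction theory. Its outer terms give the sign of the weight function, and merging the two probabilities gives the differential equations. No stationarity argument, second derivative or convex function is needed.

Summing the same inequality over a partition gives Schervish's integral representation, with no smoothness or continuity assumption.

The theorem is sometimes stated with an everywhere positive weight function. That condition is sufficient but not necessary. We prove the exact condition, and we show that everywhere positive weights characterize the rules whose minima are non-degenerate.

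**Keywords:** Proper scoring rules, weight functions, canonical links, Stieltjes integrals, Myerson's lemma.

## 1 Introduction

A loss for estimating a class probability $p$ is a strictly proper scoring rule, or "$p$-loss", if the estimate $q=p$ is the only minimizer of its expectation. There are two classical descriptions of such losses:

- **Weight functions:** The derivatives of a differentiable $p$-loss are determined by a single function $\omega(q)$ (Shuford, Albert and Massengill 1966).
- **Weight measures:** Without differentiability, a measure takes the place of $\omega(q)\,dq$ (Schervish 1989).

The first is the main theorem of the manuscript on loss functions that we cite as LF (Section 2.6 and Appendix 1), apparently a draft of Buja, Stuetzle and Shen (2005). Its usual proof obtains the differential equations from stationarity and then needs a second argument for the sign of $\omega$. The second description is usually derived from Savage's (1971) representation by convex functions, as in Gneiting and Raftery (2007) and Ehm et al. (2016). The recent simple representation of Pruss (2026) also relies on Savage's.

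This note reads both descriptions off one inequality, which is a restatement of the definition. The inequality is borrowed. In auction theory it is the "payment difference sandwich" behind Myerson's (1981) lemma. Roughgarden (2016, Chapter 3) passes from it to derivatives as we do, and Apt and Heering (2022) give a rigorous treatment of non-smooth mechanisms. The translation between mechanisms and scoring rules is also known (Fiat et al. 2012, Frongillo and Kash 2012). Our contribution is to carry this device through as a complete proof of the structure theorem, including strictness and local integrability, under bare differentiability.

One clause of LF's statement cannot be proved, because it is false: a $p$-loss need not have $\omega(q)>0$ at every $q$ (Section 2.4). The correct condition is that $\omega\ge 0$ vanish identically on no interval. For measures this condition is known; see Buja, Stuetzle and Shen (2005), as reported by Reid and Williamson (2010). We prove all the rest of LF's theorem as stated, and Section 2.5 identifies the losses for which the clause does hold.

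## 2 Differentiable $p$-Losses

### 2.1 Definition of $p$-losses, two points at a time

We keep LF's notation. Let $L_0$ and $L_1$ be real functions on $(0,1)$. The estimate $q$ costs $L_1(1-q)$ when $y=1$ and $L_0(q)$ when $y=0$, so its expected loss is

$$L(p|q)=p\,L_1(1-q)+(1-p)\,L_0(q).$$

**Definition:** The pair $L_0,L_1$ is a *$p$-loss* if $L(p|p)<L(p|q)$ for all distinct $p,q\in(0,1)$.

The boundary points are treated in Appendix 2. Now put

$$F(q)=L_0(q)-L_1(1-q),\qquad\text{so that}\qquad L(p|q)=L_0(q)-p\,F(q).$$

This is LF's canonical link, but we use only its definition. For $0<a<b<1$ write $\Delta G=G(b)-G(a)$. The requirements $L(a|a)<L(a|b)$ and $L(b|b)<L(b|a)$ are, respectively, the left and right halves of

$$a\,\Delta F\;<\;\Delta L_0\;<\;b\,\Delta F. \tag{1}$$

Thus *a $p$-loss is a pair that satisfies (1) for all $a<b$.*

### 2.2 The structure theorem and its proof

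**Theorem:** *Differentiable functions $L_0,L_1$ form a $p$-loss if and only if*

$$L_1'(1-q)=\omega(q)\,(1-q),\qquad L_0'(q)=\omega(q)\,q\qquad(0<q<1) \tag{2}$$

*for a locally integrable function $\omega\ge0$ that is positive somewhere in every interval $(a,b)\subset(0,1)$.*

In particular, every strictly positive $\omega$ in (2) yields a $p$-loss. We do not assume that $\omega$ is continuous or locally bounded.

Proof: Since $F'(q)=L_0'(q)+L_1'(1-q)$, Equations (2) say that $F'=\omega$ and $L_0'(q)=q\,\omega(q)$.

*Only if.* Put $\omega=F'$. Divide (1) by $b-a$ and let $b\downarrow a$. Both outer terms tend to $a\,\omega(a)$, so $L_0'(a)=a\,\omega(a)$. The outer terms of (1) also show that $\Delta F>0$. Hence $\omega$ is non-negative and vanishes identically on no interval. It is locally integrable by Fatou's lemma and the continuity of $F$:

$$\int_a^b\omega\;\le\;\liminf_{h\downarrow0}\int_a^b\frac{F(t+h)-F(t)}{h}\,dt\;=\;\lim_{h\downarrow0}\frac1h\left(\int_b^{b+h}F-\int_a^{a+h}F\right)\;=\;\Delta F .$$

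*If.* On $[a,b]$ the functions $L_0-aF$ and $bF-L_0$ have derivatives $(q-a)\,\omega(q)$ and $(b-q)\,\omega(q)$. These are non-negative and somewhere positive. Both functions are therefore non-decreasing and non-constant, so both have positive increments. This is (1). ∎

### 2.3 A note on the stationarity proof

The comparison with the usual argument is as follows:

- **The proof in LF** sets the first derivative of $L(p|q)$ to zero at $q=p$, computes the second derivative, and then passes from a local to a global minimum. The second step uses $\omega'$, which need not exist under the hypothesis. Local integrability is not addressed.
- **The shortest complete version we know** has four parts: stationarity, a separate monotonicity or concavity lemma for the sign of $\omega$, an integrability argument, and a first derivative test for the converse.
- **The proof above** replaces the first two parts by (1). The monotonicity lemma shrinks to a comparison of the outer terms, and stationarity is no longer needed. Our converse is in substance the classical derivative test.

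The classical proof is already short, so the saving here is modest: one argument out of four. It is larger in Section 3, where stationarity is unavailable and (1) applies unchanged.

### 2.4 Counterexamples to strict positivity

- **An isolated zero.** With $u=q-\frac12$ and $v=p-\frac12$, let
$$L_0(q)=3u^4+2u^3,\qquad L_1(1-q)=3u^4-2u^3 .$$
Then $L(p|q)=3u^4-4vu^3$, and
$$L(p|q)-L(p|p)=(u-v)^2\left(2u^2+(u+v)^2\right)>0\qquad(q\ne p).$$
This is a $p$-loss, yet (2) forces $\omega(q)=12u^2$, which vanishes at $q=\frac12$.

- **A zero set of positive measure.** Let $C\subset(0,1)$ be compact, nowhere dense and of positive Lebesgue measure. Let $\omega(q)$ be the distance from $q$ to $C$. This function is continuous, so (2) can be integrated, and by the theorem the result is a $p$-loss. Even positivity almost everywhere is therefore not necessary.

### 2.5 Interpretation of strict positivity

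LF's appendix treats a positive second derivative as necessary for a unique minimum. It is in fact an additional property, and it can be expressed without second derivatives.

**Proposition:** *For every differentiable $p$-loss and every $p\in(0,1)$,*

$$\lim_{q\to p}\frac{L(p|q)-L(p|p)}{(q-p)^2}=\frac{\omega(p)}2 . \tag{3}$$

The smooth case is in LF (Section 2.7), and the general case is proved in Appendix 1. Call the minimum at $p$ *non-degenerate* if the limit (3) is positive. Together with the theorem, the proposition shows what LF's condition characterizes:

**Corollary:** *Differentiable losses satisfy (2) with a strictly positive, locally integrable $\omega$ if and only if they form a $p$-loss all of whose minima are non-degenerate.*

## 3 $p$-Losses without Differentiability

### 3.1 $p$-losses are Stieltjes integrals

The outer terms of (1) are the lower and upper sums of $\int_a^b t\,dF(t)$ for the partition with a single cell. This suggests adding up (1) along a chain of points, a standard step in mechanism design (compare Rochet 1987). The integrals below are Riemann–Stieltjes integrals of a continuous function against a monotone one, so they always exist.

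**Proposition:** *Arbitrary real functions $L_0,L_1$ on $(0,1)$ form a $p$-loss if and only if $F$ is strictly increasing and, for all $a<b$,*

$$L_0(b)-L_0(a)=\int_a^b t\,dF(t),\qquad L_1(1-a)-L_1(1-b)=\int_a^b(1-t)\,dF(t). \tag{4}$$

Proof: The two equations add up to $\Delta F=\Delta F$, so it suffices to consider the first.

*Only if.* The outer terms of (1) give $\Delta F>0$. Summing (1) over the cells of a partition $a=t_0<\dots<t_n=b$ gives

$$\sum_i t_{i-1}\big(F(t_i)-F(t_{i-1})\big)\;<\;\Delta L_0\;<\;\sum_i t_i\big(F(t_i)-F(t_{i-1})\big).$$

Both sums tend to $\int_a^b t\,dF(t)$ as the mesh tends to zero.

*If.* For any $m\in(a,b)$,

$$\Delta L_0-a\,\Delta F=\int_a^b(t-a)\,dF(t)\;\ge\;(m-a)\big(F(b)-F(m)\big)>0,$$

$$b\,\Delta F-\Delta L_0=\int_a^b(b-t)\,dF(t)\;\ge\;(b-m)\big(F(m)-F(a)\big)>0.$$

This is (1). ∎

With weak inequalities throughout, the same lines show that $q=p$ is always a minimizer, not necessarily unique, if and only if $F$ is non-decreasing and (4) holds.

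The closest result we know in this generality is that of Pruss (2026). His necessity proof uses Savage's representation, the absolute continuity of convex functions and a differential equation. His sufficiency proof uses a decomposition into level sets and Tonelli's theorem. None of these is needed above. Pruss also classifies discontinuities at 0 and 1, which we do not consider.

### 3.2 Mixtures of misclassification losses

Consider a $p$-loss with $L_0(0+)=L_1(0+)=0$ and right-continuous $F$. Let $\mu$ be the measure on $(0,1)$ with $\mu((a,b])=\Delta F$. Let $a\downarrow0$ in the first equation of (4) and $b\uparrow1$ in the second. Monotone convergence gives

$$L_0(q)=\int c\,1_{[q\ge c]}\,\mu(dc),\qquad L_1(1-q)=\int(1-c)\,1_{[q<c]}\,\mu(dc).$$

This is Schervish's mixture of cost-weighted misclassification losses.

For differentiable losses one has $\mu(dc)=\omega(c)\,dc$, and (4) becomes LF's integrated form of (2). The reason is that a function differentiable at every point of $[a,b]$, with Lebesgue integrable derivative, has increment equal to the integral of that derivative (Rudin 1987, Theorem 7.21). This fact is used nowhere else in the note.

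## References

Apt, K. R., and Heering, J. (2022). Characterization of incentive compatible single-parameter mechanisms revisited. arXiv:2212.02344.

Buja, A., Stuetzle, W., and Shen, Y. (2005). Loss functions for binary class probability estimation and classification: Structure and applications. Manuscript.

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *J. Roy. Statist. Soc. B* 78, 505–562.

Fiat, A., Karlin, A. R., Koutsoupias, E., and Vidali, A. (2012). Approaching utopia: Strong truthfulness and externality-resistant mechanisms. arXiv:1208.3939.

Frongillo, R. M., and Kash, I. A. (2012). General truthfulness characterizations via convex analysis. arXiv:1211.3043.

Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102, 359–378.

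LF. Undated manuscript on $p$-losses and $F$-losses for binary classification and class probability estimation.

Myerson, R. B. (1981). Optimal auction design. *Math. Oper. Res.* 6, 58–73.

Pruss, A. R. (2026). A simple integral representation of single-event scoring rules. arXiv:2603.00750.

Reid, M. D., and Williamson, R. C. (2010). Composite binary losses. *J. Mach. Learn. Res.* 11, 2387–2422.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* 16, 191–200.

Roughgarden, T. (2016). *Twenty Lectures on Algorithmic Game Theory.* Cambridge University Press.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66, 783–801.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* 17, 1856–1879.

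Shuford, E. H., Albert, A., and Massengill, H. E. (1966). Admissible probability measurement procedures. *Psychometrika* 31, 125–145.

## Appendix 1: Proof of the Second-Order Expansion

Fix $p$. We have

$$L(p|q)-L(p|p)=\int_p^q\big(F(q)-F(t)\big)\,dt ,$$

because both sides vanish at $q=p$ and have derivative $(q-p)\,\omega(q)$ with respect to $q$. Since $F$ is differentiable at $p$, the integrand equals $\omega(p)(q-t)+o(|q-p|)$, uniformly for $t$ between $p$ and $q$. The integral is therefore $\frac12\omega(p)(q-p)^2+o\big((q-p)^2\big)$, which proves (3). ∎

## Appendix 2: The Boundary Points

Consider a $p$-loss, and let $p\in[0,1]$ and $0<a<b<1$. By (1) and $\Delta F>0$, the difference

$$L(p|b)-L(p|a)=\Delta L_0-p\,\Delta F$$

is positive when $p\le a$ and negative when $p\ge b$. So $L(p|q)$ increases strictly as $q$ moves away from $p$ in either direction. Its limits at $q=0$ and $q=1$ therefore exist, possibly infinite. When these limits are taken as boundary values, $q=p$ remains the unique minimizer over $[0,1]$, for every $p\in[0,1]$.
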